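\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\vcdim}{VC-dim}

\newtheorem{prop}{Proposition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{mainthm}{Main Theorem}

\title{On the Vapnik-Chervonenkis dimension of cubes,\\ two coordinates at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the axis-parallel cubes of $\R^d$, that is, the balls of $\ell_\infty^d$, have Vapnik-Chervonenkis dimension $\lfloor(3d+1)/2\rfloor$. Both bounds come from one recursion: two more coordinates allow exactly three more points to be shattered.
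\end{abstract}

\section{Introduction}

Let $\mathcal{E}$ be a \emph{concept class} on a set $X$, that is, a family of subsets of $X$. Given $A\subset S\subset X$, a set $C\in\mathcal{E}$ \emph{carves} $A$ out of $S$ if $C\cap S=A$, and $\mathcal{E}$ \emph{shatters} $S$ if every subset of $S$ is carved out by one of its members. The \emph{Vapnik-Chervonenkis dimension} $\vcdim(\mathcal{E})$ is the supremum of the sizes of the finite sets shattered by $\mathcal{E}$. This parameter goes back to \cite{vc}, and it governs the number of examples needed to learn a member of $\mathcal{E}$.

Its exact value is known for several geometric classes in $\R^d$. Dudley \cite{dudley} found the value $d+1$ for Euclidean balls, and Wenocur and Dudley \cite{wd} found $2d$ for products of intervals. This note concerns the class $\cC_d$ of \emph{cubes}: products of $d$ closed intervals of a common finite length $s>0$, called the \emph{side}. These are the closed balls of the sup norm. We give a new proof of the following result of G\'omez G\'omez and Kaufmann \cite{gk}.

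\begin{mainthm}
The equality $\vcdim(\cC_d)=\lfloor(3d+1)/2\rfloor$ holds in every dimension $d\geq1$.
\end{mainthm}

The formula was first stated by Despr\'es \cite{despres}, who proved the upper bound. His construction for the lower bound has a gap, which was pointed out in \cite{gk}. Later accounts \cite{bhusal,conant} refer to these two papers, and the shortest earlier proof that we know takes one half from each. For the upper bound, Despr\'es lists the lowest and highest points of a shattered set along each axis and shows that every point is listed. He then estimates the number of points listed exactly once, from below by double counting, and from above by the pigeonhole principle and a comparison of two cubes. For the lower bound, G\'omez G\'omez and Kaufmann shatter a subset of $\R^{d-1}$ by \emph{degenerate balls} (products of unbounded intervals), using an induction in even dimensions and an extra step in odd ones. They then replace degenerate balls by large cubes and adjoin two more points, distinguishing four cases.

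The proof below needs neither the counting nor the degenerate balls, and it treats both parities alike. Let $\cC_d^0$ be the class of cubes in $\R^d$ that contain the origin. We allow $d=0$, regarding the one-point space $\R^0$ as a cube of any side. The first statement says that deleting two well-chosen coordinates costs at most three points.

\begin{thmx}\label{thm:A}
If $d\geq0$, then $\vcdim(\cC_{d+2})\leq\vcdim(\cC_d^0)+3$.
\end{thmx}

The second says that adding two coordinates gains three points.

\begin{thmx}\label{thm:B}
If $d\geq0$, then $\vcdim(\cC_d^0)+3\leq\vcdim(\cC_{d+2}^0)$.
\end{thmx}

Since $\cC_{d+2}^0\subset\cC_{d+2}$, the two inequalities give
\begin{equation}\label{eq:rec}
\vcdim(\cC_{d+2})=\vcdim(\cC_{d+2}^0)=\vcdim(\cC_d^0)+3.
\end{equation}
For $d=0$, both $\cC_d$ and $\cC_d^0$ have VC dimension $0$. For $d=1$, both have VC dimension $2$: the intervals $[-a,b]$ with $a,b\in\{2,3\}$ shatter $\{-3,3\}$, and no interval contains the outer two of three points without the middle one. The sequence $\lfloor(3d+1)/2\rfloor$ also starts with $0,2$ and increases by $3$ when $d$ increases by $2$, so the Main Theorem follows.

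Section \ref{sec:proof} contains the proofs of Theorems \ref{thm:A} and \ref{thm:B}. Three devices in them are borrowed. Omitting two opposite extreme points and comparing lengths comes from \cite[Theorem 1]{despres}. Discarding a coordinate whose extreme points are kept inside the cube comes from the proof of \cite[Theorem B]{gk}, where it is done once, for the longest axis. Placing three points in a new coordinate plane comes from the proof of \cite[Theorem A]{gk}, where it is done for degenerate balls and with another triple. The simplification rests on two observations. A single coincidence among the extreme points is enough to discard two coordinates, so nothing has to be counted. And a planar triple can be shattered by squares of any prescribed large side, so the induction can run on cubes throughout.

\section{Proof of main results}\label{sec:proof}

We write $|I|$ for the length of an interval $I$. Given a nonempty finite set $S\subset\R^d$, fix for each $i$ points $\bl_i,\bu_i\in S$ with least and greatest $i$th coordinate, breaking ties arbitrarily. Let $J_i$ be the closed interval between these two coordinates. If a cube $I_1\times\dots\times I_d$ contains $\bl_i$ and $\bu_i$, then $I_i\supset J_i$, so no point of $S$ is excluded from the cube by its $i$th coordinate.

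Each theorem uses one proposition.

\begin{prop}\label{prop:repeat}
If $d\geq2$ and $\cC_d$ shatters $S$, then the $2d$ points $\bl_1,\bu_1,\dots,\bl_d,\bu_d$ are not all distinct.
\end{prop}

\begin{proof}
Suppose that they are distinct. By symmetry, assume that $|J_1|\leq|J_2|$. Let the cube $C=I_1\times\dots\times I_d$ carve $S\setminus\{\bl_1,\bu_1\}$ out of $S$. Then $I_i\supset J_i$ for all $i\geq2$. Hence $\bl_1$ and $\bu_1$ are excluded by their first coordinates, that is, $I_1$ contains neither endpoint of $J_1$. But $I_1$ meets $J_1$, because $\bl_2\in C$. So $I_1$ lies in the interior of $J_1$, and
$$|I_1|<|J_1|\leq|J_2|\leq|I_2|,$$
which is impossible for a cube.
\end{proof}

\begin{prop}\label{prop:triple}
For every $s\geq3$, the squares of side $s$ in $\cC_2^0$ shatter
$$T=\{(-1,-1),\,(1,2),\,(2,1)\}.$$
\end{prop}

\begin{proof}
For $k\in\{0,1,2\}$ and $\varepsilon\in\{0,1\}$, the square $[k-s,k]\times[-\varepsilon,s-\varepsilon]$ contains the origin. It contains $(-1,-1)$ if and only if $\varepsilon=1$, and it contains exactly the first $k$ of the points $(1,2),(2,1)$. These squares and their reflections in the diagonal $x=y$ therefore carve out every subset of $T$.
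\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Let $S\subset\R^{d+2}$ be a nonempty finite set shattered by $\cC_{d+2}$. By Proposition \ref{prop:repeat}, we can permute the coordinates so that
$$E=\{\bl_{d+1},\bu_{d+1},\bl_{d+2},\bu_{d+2}\}$$
has at most three elements. Translate $S$ so that $\bo\in E$, and let $\pi:\R^{d+2}\to\R^d$ delete the last two coordinates.

Given $A\subset S\setminus E$, take a cube $C$ with $C\cap S=A\cup E$. Since $C\supset E$, we have $\pi(C)\in\cC_d^0$, and no point of $S$ is excluded from $C$ by its last two coordinates. Thus, for $\bx\in S\setminus E$,
$$\pi(\bx)\in\pi(C)\iff\bx\in C\iff\bx\in A.$$
It follows that $\pi$ is injective on $S\setminus E$ (take $A$ to be a singleton) and that $\cC_d^0$ shatters $\pi(S\setminus E)$. Hence $\#S-3\leq\vcdim(\cC_d^0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Let $S\subset\R^d$ be a finite set shattered by $\cC_d^0$. For each $A\subset S$, fix $C_A\in\cC_d^0$ with $C_A\cap S=A$. After dilating $S$ and these finitely many cubes, we may assume that all their sides are at least $3$. Since $\bo\notin T$, the set
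$$U=(S\times\{\bo\})\cup(\{\bo\}\times T)\subset\R^d\times\R^2$$
has $\#S+3$ points. Given $A\subset S$ and $B\subset T$, Proposition \ref{prop:triple} provides a square $Q\in\cC_2^0$, of the same side as $C_A$, with $Q\cap T=B$. Both $C_A$ and $Q$ contain the origin, so $C_A\times Q$ belongs to $\cC_{d+2}^0$ and carves $(A\times\{\bo\})\cup(\{\bo\}\times B)$ out of $U$. Hence $\cC_{d+2}^0$ shatters $U$.
\end{proof}

\section{Final remarks}

Degenerate balls played no part above, but the same recursion applies to them. Let $\cD_d$ be the class of products of $d$ closed unbounded intervals, and let $\cD_d^0$ consist of those that contain the origin. The VC dimension of $\cD_d^0$ is computed in \cite[Theorem A]{gk}, and that of $\cD_d$ is asked for in \cite[Section 3]{gk}.

\begin{prop}\label{prop:deg}
If $d\geq2$, then $\vcdim(\cD_d)=\vcdim(\cD_d^0)=\lfloor3d/2\rfloor$.
\end{prop}

\begin{proof}
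Proposition \ref{prop:repeat} holds for $\cD_d$, because an unbounded interval $I_1$ cannot lie inside $J_1$. The proof of Theorem \ref{thm:A} then applies unchanged. The proof of Theorem \ref{thm:B} applies without the dilation, using the quadrants $(-\infty,k]\times[-\varepsilon,\infty)$ and their reflections in place of the squares. So \eqref{eq:rec} holds with $\cD$ in place of $\cC$.

The initial values are now $\vcdim(\cD_0^0)=0$ and $\vcdim(\cD_1^0)=1$. Indeed, $\cD_1^0$ shatters $\{1\}$. On the other hand, a member of $\cD_1^0$ cannot omit $0$, cannot omit two points on opposite sides of $0$, and cannot contain only the farther of two points on the same side.
\end{proof}

This also corrects Proposition 3 in the arXiv version of \cite{gk}, which states that $\vcdim(\cD_d)=(3d+1)/2$ for odd $d$. That value is right only for $d=1$. The main results of \cite{gk} do not depend on that proposition.

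\end{document}
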